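\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\m{\mathbf{m}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2}}}\par\nopagebreak\medskip}

\begin{document}

\title{Convex recovery from random linear systems in finite dimensions -- intrinsic volumes, rare events, and polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We study random under-determined linear systems solved by convex optimization, with $\ell_2/\ell_1$ recovery of block-sparse vectors as the guiding example. In finite dimensions the probability of failure is a sum of conic intrinsic volumes. Stojnic \cite{St16} sought these numbers by inverting the spherical Steiner formula, and identified the conditioning of that inversion as an obstacle. We give a randomized polynomial-time algorithm that computes all intrinsic volumes of an arbitrary convex cone, given by an oracle, to a prescribed \emph{relative} accuracy. The probabilities of failure and of success of a convex recovery program can therefore be computed for every number of equations, even where they are exponentially small. We also sample in polynomial time a Gaussian matrix conditioned on either event. The algorithm applies to mixed volumes of any fixed number of convex bodies. In particular it approximates every Euclidean intrinsic volume of a convex body, a problem left open by Dyer, Gritzmann, and Hufnagel \cite{DGH}.

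\vspace*{0.25in} \noindent {\bf Index Terms: Linear systems of equations; block-sparse solutions; conic intrinsic volumes; mixed volumes; randomized algorithms}.

\section{Introduction}
\label{sec:intro}

Let $A$ be an $M\times N$ matrix with i.i.d. standard normal entries, $1\le M<N$. Fix $\tilde x\in\R^N$ and a convex function $f:\R^N\to\R$. One tries to recover $\tilde x$ from $A\tilde x$ by solving
\begin{equation}
\min\ f(x)\quad\mbox{subject to}\quad Ax=A\tilde x. \label{eq:prog}
\end{equation}
In the block-sparse case $N=dn$, a vector $x$ consists of blocks $x_1,\dots,x_n\in\R^d$, exactly $k$ blocks of $\tilde x$ are nonzero, and
\begin{equation}
f(x)=\sum_{i=1}^n|x_i|, \label{eq:l2l1}
\end{equation}
where $|\cdot|$ is the Euclidean norm. We write $P_{cor}$ for the probability that $\tilde x$ is the unique solution of (\ref{eq:prog}), and $P_{err}=1-P_{cor}$.

The asymptotic behavior of these probabilities is well understood. The phase transition of (\ref{eq:l2l1}) was located in \cite{St09,St13}, and that of a general $f$ in \cite{ALMT}. Normal approximations inside the transition zone are the subject of \cite{GNP,Kab}. Such results do not give the value of $P_{err}$ at given dimensions, and an additive approximation says little once $P_{err}$ is small. Exact formulas are available in special cases, for example for the $\ell_1$ norm \cite{St16a} and for symmetric cones \cite{AB}.

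A general route was pursued in \cite[Section 4.1]{St16}. The Crofton formula expresses $P_{err}$ through the intrinsic volumes of a cone. The Steiner formula expresses the volumes of the neighborhoods of that cone through the same numbers. One can thus estimate the neighborhoods and solve a linear system. As observed in \cite{St16}, this helps only if the system is numerically well posed. A regularized regression is used there, without an error guarantee.

The same difficulty is known in the Euclidean setting. The volume of a convex body can be approximated in randomized polynomial time \cite{DFK}. Its intrinsic volumes, and mixed volumes in general, are coefficients of a polynomial whose values are volumes. By interpolation, Dyer, Gritzmann, and Hufnagel \cite{DGH} approximated the mixed volumes in which one body fills all but $o(\log N/\log\log N)$ of the $N$ arguments, and left the others open. Barvinok \cite{Bar} obtained an approximation factor $N^{O(N)}$ for all mixed volumes. Gurvits \cite{Gur} improved it to $e^N$, and for two bodies his inequality gives $O(\sqrt N)$. Narayanan and Roy \cite{NR} reached the factor $1+\epsilon$ for a fixed number of lattice polytopes given by their vertices. Their method reads off dimensions of faces. It does not cover the Euclidean ball, bodies given by an oracle, or the curved cone associated with (\ref{eq:l2l1}).

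Our main results are Theorems \ref{thm:mixed}, \ref{thm:cone}, and \ref{thm:sample}. The first gives a $(1+\epsilon)$-approximation, in time polynomial in $N$ and $1/\epsilon$, of every mixed volume of a fixed number of arbitrary convex bodies. The second does the same for all conic intrinsic volumes, and for $P_{err}$ and $P_{cor}$. The third generates typical failing matrices, and typical successful ones, however rare they are. To our knowledge none of these tasks was known to be solvable in polynomial time.

The idea is to make the unavoidable sampling errors in covariance matrices instead of in volumes. The quantity we need is monotone in these matrices, so small errors stay small. Several ingredients come from earlier work. The integral representation of mixed volumes is Gromov's \cite{Gro} (see also \cite{ADM}), and the rescaling of the bodies is Gurvits' \cite{Gur}. The plan of rescaling and then sampling a Minkowski sum is that of \cite{NR}. Self-concordance of the logarithmic Laplace transform is due to Bubeck and Eldan \cite{BE}, and its connection with sampling algorithms is developed in \cite{AH}.

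We first recall the geometric and algorithmic background. We then turn to the computation in finite dimensions, and finally to the simulation of large deviations.

\section{High-dimensional geometry}
\label{sec:geom}

\subsection{Intrinsic volumes and mixed volumes}

Let $B$ be the unit ball of $\R^N$ and $\kappa_j$ the volume of the unit ball of $\R^j$. For a closed convex cone $C\subset\R^N$, let $C^\circ$ be its polar and $\Pi_C$ the nearest point map. Every $x$ is the sum of the orthogonal vectors $\Pi_Cx$ and $\Pi_{C^\circ}x$. The conic intrinsic volumes $v_0,\dots,v_N$ of $C$ form a probability vector; our $v_j$ is $v_{j-1}$ in \cite{St16}. Let $h_j(C)$ be the probability that the kernel of a $j\times N$ standard normal matrix contains a nonzero point of $C$.

\begin{theorem}(\cite{MT}, \cite[Section 5]{ALMT} Steiner and Crofton formulas)
For a standard normal $g\in\R^N$, the law of $(|\Pi_Cg|^2,|\Pi_{C^\circ}g|^2)$ is the mixture, with weights $v_j$, of the laws of independent pairs $(\chi^2_j,\chi^2_{N-j})$. In particular $v_j(C^\circ)=v_{N-j}(C)$. If $C$ is not a subspace, then
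\begin{equation}
h_j(C)=2(v_{j+1}+v_{j+3}+\cdots),\qquad 1-h_j(C)=2(v_{j-1}+v_{j-3}+\cdots). \label{eq:crofton}
\end{equation}
Suppose moreover that $C$ is the closed descent cone of $f$ at $\tilde x$, that is, the closure of $\{w: f(\tilde x+tw)\le f(\tilde x)\mbox{ for some }t>0\}$. Then, up to a null event, (\ref{eq:prog}) fails exactly when $C\cap\ker A\ne\{0\}$. Thus $P_{err}=h_M(C)$.
\label{thm:known}
\end{theorem}

For nonempty compact convex sets $K_1,\dots,K_s\subset\R^N$ and $z_i\ge0$, Minkowski's theorem \cite[Section 5.1]{Sch} gives
\begin{equation}
\vol(z_1K_1+\dots+z_sK_s)=\sum_{m_1+\dots+m_s=N}c_{\m}\,z_1^{m_1}\cdots z_s^{m_s},\qquad
c_{\m}=\frac{N!}{m_1!\cdots m_s!}V(K_1[m_1],\dots,K_s[m_s]). \label{eq:mink}
\end{equation}
Here $K[m]$ stands for $m$ copies of $K$. The mixed volume $V$ is nonnegative, translation invariant, and monotone and linear in each argument. Consequently, if $K_i,K_i'\subset RB$ with $R\ge1$ are within Hausdorff distance $\rho\le1$ for each $i$, then
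\begin{equation}
|c_{\m}-c'_{\m}|\le s^N\kappa_N\big((R+\rho)^N-R^N\big)\le N\kappa_N(2sR)^N\rho. \label{eq:lip}
\end{equation}
Up to explicit constants, the Euclidean intrinsic volumes of $K$ are the coefficients for the pair $(K,B)$.

Conic intrinsic volumes are coefficients of the same kind. Put $K_1=C\cap B$ and $K_2=C^\circ\cap B$. Since $|\Pi_Cx|=\dist(x,C^\circ)$ and $|\Pi_{C^\circ}x|=\dist(x,C)$, we have
\begin{equation}
z_1K_1+z_2K_2=\{x:\ |\Pi_Cx|\le z_1,\ |\Pi_{C^\circ}x|\le z_2\}. \label{eq:box}
\end{equation}
The normal density is a function of these two norms. Theorem \ref{thm:known} therefore determines the volume of (\ref{eq:box}), and gives
\begin{equation}
c_{(j,N-j)}=\kappa_j\kappa_{N-j}\,v_j. \label{eq:conemixed}
\end{equation}
We claim no novelty for (\ref{eq:conemixed}). Together with the Alexandrov--Fenchel inequality it implies the log-concavity of $(v_j)$, for which see Fu and Wang \cite{FW}.

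Call a cone $C$ \emph{$r$-solid} if $C\cap B$ contains a translate of $rB\cap\spn C$. This is the analogue of the inner ball that is assumed in volume computation.

\begin{lemma}
(a) If $C$ and $C^\circ$ are $r$-solid, then each $v_j$ is either $0$ or at least $r^N$.

(b) If $C\neq\R^N$ spans $\R^N$ and is $r$-solid, then $h_j(C)\ge r^N$ for $0\le j<N$, and $h_{j-1}(C)\le(1+N/r)\,h_j(C)$ for $1\le j<N$.
\label{lem:solid}
\end{lemma}
\begin{proof}
(a) Let $E_1=\spn C$ and $E_2=\spn C^\circ$, so that $E_2^\perp\subset E_1$. The coefficient (\ref{eq:conemixed}) vanishes if $j>\dim E_1$ or $N-j>\dim E_2$. Otherwise choose a $j$-dimensional subspace $E$ with $E_2^\perp\subset E\subset E_1$. Then $K_1$ and $K_2$ contain translates of $rB\cap E$ and $rB\cap E^\perp$. Monotonicity gives $c_{(j,N-j)}\ge\kappa_j\kappa_{N-j}r^N$.

(b) First, $h_j\ge h_{N-1}\ge\vol(K_1)/\kappa_N\ge r^N$. Next, $K_1$ contains a translate of $rK_2$, so
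\[
V(K_1[j+1],K_2[N-j-1])\ge r\,V(K_1[j],K_2[N-j]).
\]
The ratio $\kappa_l/\kappa_{l-1}=\int_{-1}^1(1-t^2)^{(l-1)/2}dt$ lies in $[2/l,2]$. Hence (\ref{eq:conemixed}) gives $v_{j+1}\ge rv_j/(j+1)$. Finally, by (\ref{eq:crofton}), $h_{j-1}=2v_j+h_{j+1}\le(N/r)h_j+h_j$.
\end{proof}

\subsection{Algorithmic tools}

Closed convex sets will be given by a \emph{projection oracle}, which returns the nearest point of the set within a requested tolerance $\tau$. A call is charged $\log(2+1/\tau)$ units of time. As is customary for random walks in convex bodies, we count oracle calls and operations on real numbers. A convex body is \emph{well presented} if it comes with an approximate membership oracle, an explicit inner ball of radius $r$, and a bound $K\subset RB$.

\begin{theorem}(\cite{GLS,DFK,LV})
For well presented bodies the following can be done in time polynomial in $N$, $\log(R/r)$, and the parameters listed.
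\begin{enumerate}
\item Simulate a projection oracle, or a membership oracle for a Minkowski sum of $s$ bodies, with tolerance $\tau$ (parameters $s$, $\log(R/\tau)$).
\item Estimate $\vol(K)$ within a factor $1\pm\epsilon$ with probability $1-\delta$ (parameters $1/\epsilon$, $\log(1/\delta)$).
\item Given $y\in\R^N$, sample within total variation distance $\delta$ from the density proportional to $e^{y^Tx}$ on $K$ (parameters $1/\delta$, $\log(2+R|y|)$).
\end{enumerate}
\label{thm:tools}
\end{theorem}

\section{Finite dimensions}
\label{sec:findim}

\subsection{Inverting the Steiner formula}

By Theorem \ref{thm:tools}, the values of the polynomial (\ref{eq:mink}) are available with inverse polynomial relative error. We first show that for general pairs of bodies these values are not enough, whatever regression is applied to them.

For $\lambda_1\ge\dots\ge\lambda_N>0$, the simplices $K=\conv(0,e_1,\dots,e_N)$ and $K'=\conv(0,\lambda_1e_1,\dots,\lambda_Ne_N)$ satisfy
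\[
N!\,\vol(K+tK')=\sum_j\binom Nj a_jt^j,\qquad a_j=\lambda_1\cdots\lambda_j;
\]
see \cite{She}. Thus every positive log-concave sequence with $a_0=1$ occurs. Let $N=8q$ and define $w_j$ by
\[
\sum_j\binom Nj^2w_jt^j=b\,t^{3q}(1-t)^{2q},\qquad b=\binom N{4q}^2\Big/\binom{2q}q\le4^{N-q}.
\]
Then $|w_{4q}|=1$. By symmetry, $|w_j|\le1$ for all $j$, because $\frac{q-l}{q+l+1}\le\big(\frac{4q-l}{4q+l+1}\big)^2$ for $0\le l\le q$. Take
\[
a_j=\binom Nj,\qquad a_j'=\binom Nj\Big(1+\frac{w_j}{N+1}\Big).
\]
Since $a_j^2\ge(1+2/N)^2a_{j-1}a_{j+1}$, both sequences are log-concave. By Cauchy--Schwarz, $\sum_j\binom Nj^2t^j\ge(1+\sqrt t)^{2N}/(N+1)$. With $t=e^{4u}$ and $\xi=|\tanh u|$, the relative difference of the two volume polynomials is therefore at most
\[
\frac{4^{N-q}\,t^{3q}(1-t)^{2q}}{(1+\sqrt t)^{2N}}=\big(2\xi(1-\xi^2)^3\big)^{2q}\le2^{-2q}.
\]
This proves the following.

\begin{theorem}
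If $8$ divides $N$, there are two pairs of simplices in $\R^N$ whose volume polynomials agree within relative error $2^{-N/4}$ at all positive arguments, while their middle coefficients differ by the relative amount $1/(N+1)$.
\label{thm:barrier}
\end{theorem}

\subsection{Determining $c_{\m}$}
\label{sec:cm}

Let $K_1,\dots,K_s$ be well presented with common radii $r$ and $R$. We may assume that all $m_i\ge1$, so $s\le N$. Set
\[
K=K_1+\dots+K_s,\qquad Q=\prod_{i=1}^s(m_i+1).
\]
We write $c_{\m}/\vol(K)$ as the mean of a random variable with values in $[0,1]$. We then show how to evaluate that variable, and finally make its mean large.

\step{1}{Representing $c_{\m}/\vol(K)$ as a mean}

Define
\[
\phi_i(y)=\log\Big(\frac1{\vol(K_i)}\int_{K_i}e^{y^Tx}dx\Big),\qquad J_i(y)=\nabla^2\phi_i(y),\qquad \phi=\sum_i\phi_i,\qquad J=\sum_iJ_i.
\]
The vector $\nabla\phi_i(y)$ and the positive definite matrix $J_i(y)$ are the mean and the covariance of the density proportional to $e^{y^Tx}$ on $K_i$.

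For positive $z_i$, the map $\sum_iz_i\nabla\phi_i$ is a diffeomorphism from $\R^N$ onto the interior of $\sum_iz_iK_i$. Indeed, it has a positive definite derivative, so it is injective and open, and its values lie in that sum. For surjectivity, note that $\phi_i(ty)/t\to\max_{x\in K_i}y^Tx$ as $t\to\infty$. If $x$ is an interior point of the sum, the convex function $\sum_iz_i\phi_i(y)-x^Ty$ thus tends to infinity along every ray, and so has a minimizer. A change of variables now gives Gromov's formula
\begin{equation}
\vol\Big(\sum_iz_iK_i\Big)=\int_{\R^N}\det\Big(\sum_iz_iJ_i(y)\Big)dy. \label{eq:gromov}
\end{equation}

For positive definite $H_1,\dots,H_s$, let $D_{\m}(H_1,\dots,H_s)$ be the coefficient of $z_1^{m_1}\cdots z_s^{m_s}$ in $\det(\sum_iz_iH_i)$. It is a positive multiple of a mixed discriminant. The mixed discriminant is multilinear, and on rank one positive semidefinite arguments it is a positive multiple of a squared determinant. Hence $D_{\m}$ is nonnegative and monotone in the semidefinite order. In particular
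\[
p_{\m}(H_1,\dots,H_s)=\frac{D_{\m}(H_1,\dots,H_s)}{\det(H_1+\dots+H_s)}\in[0,1].
\]
Let $y(x)$ be the inverse of $\nabla\phi$. Compare coefficients in (\ref{eq:gromov}) and substitute $x=\nabla\phi(y)$. For $X$ uniform on $K$ we obtain
\begin{equation}
\frac{c_{\m}}{\vol(K)}=E\,p(X),\qquad p(x)=p_{\m}\big(J_1(y(x)),\dots,J_s(y(x))\big). \label{eq:mean}
\end{equation}

\step{2}{Computing $p_{\m}$ from approximate matrices}

The numerator and the denominator of $p_{\m}$ are monotone and homogeneous of degree $N$. Therefore
\begin{equation}
e^{-a}H_i\preceq\hat H_i\preceq e^aH_i\ \mbox{ for all } i\quad\Longrightarrow\quad
e^{-2Na}\le\frac{p_{\m}(\hat H_1,\dots,\hat H_s)}{p_{\m}(H_1,\dots,H_s)}\le e^{2Na}. \label{eq:stable}
\end{equation}
The mixed finite difference of order $\m$ annihilates every other monomial of degree $N$. This gives
\begin{equation}
D_{\m}(\hat H_1,\dots,\hat H_s)=\sum_{0\le l_i\le m_i}\ \prod_{i=1}^s\frac{(-1)^{m_i-l_i}}{l_i!\,(m_i-l_i)!}\ \det\Big(\sum_il_i\hat H_i\Big), \label{eq:diff}
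\end{equation}
a sum of $Q$ determinants. The cancellation in (\ref{eq:diff}) is harmless, since the sum is evaluated exactly on the matrices at hand. The only error is the one controlled by (\ref{eq:stable}).

\step{3}{Computing the matrices $J_i(y(x))$}

Write $\|a\|_H=(a^THa)^{1/2}$. A centered log-concave random variable $\xi$ satisfies $|E\xi^3|\le2(E\xi^2)^{3/2}$ \cite{BE}. So each $\phi_i$ is self-concordant, and so is $\psi(y)=\phi(y)-x^Ty$, whose minimizer is $y(x)$. We use two standard consequences \cite[Theorems 4.1.6 and 4.1.13]{Nes}:
\begin{align}
\rho=\|y'-y\|_{J(y)}<1\quad&\Longrightarrow\quad(1-\rho)^2J_i(y)\preceq J_i(y')\preceq(1-\rho)^{-2}J_i(y), \label{eq:sc1}\\
\nu=\|\nabla\psi(y)\|_{J(y)^{-1}}<1\quad&\Longrightarrow\quad\|y(x)-y\|_{J(y)}\le\frac\nu{1-\nu}. \label{eq:sc2}
\end{align}
The first holds for each $i$ separately, because $J_i\preceq J$.

Fix $0<\gamma\le1/100$. At a given $y$, draw samples from the tilted density on each $K_i$. Let $\hat J_i$ be their empirical covariance, and let $\hat g$ be the sum of the $s$ empirical means minus $x$. With probability $1-\delta'$,
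\begin{equation}
e^{-\gamma}J_i(y)\preceq\hat J_i\preceq e^\gamma J_i(y)\ \mbox{ for all } i,\qquad\|\hat g-\nabla\psi(y)\|_{J(y)^{-1}}\le\gamma, \label{eq:est}
\end{equation}
for a number of samples polynomial in $N$, $1/\gamma$, and $1/\delta'$. To see this, normalize the $i$th density to have mean zero and identity covariance. By log-concavity its coordinates have fourth moments bounded by an absolute constant, and Chebyshev's inequality applies entrywise. The $s$ errors of the means are then added using $J^{-1}\preceq J_i^{-1}$. No condition number enters.

We run the following damped Newton iteration from $y=0$. Obtain (\ref{eq:est}), and put $\hat J=\sum_i\hat J_i$ and $\hat\nu=\|\hat g\|_{\hat J^{-1}}$. If $\hat\nu\le4\gamma$, stop and return $\hat p(x)=p_{\m}(\hat J_1,\dots,\hat J_s)$. Otherwise replace $y$ by $y+\Delta$, where $\Delta=-\gamma\hat J^{-1}\hat g/\hat\nu$, and repeat.

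Assume that (\ref{eq:est}) holds at every iteration. A step has $\|\Delta\|_{\hat J}=\gamma$, hence $\rho=\|\Delta\|_{J(y)}\le1.01\gamma$. Taylor's formula and (\ref{eq:sc1}) give
\begin{equation}
\psi(y+\Delta)-\psi(y)\le-\gamma\hat\nu+\gamma\rho+\frac{\rho^2}{2(1-\rho)^2}\le-2\gamma^2. \label{eq:descent}
\end{equation}
When the iteration stops, $\nu\le4\gamma e^{\gamma/2}+\gamma\le5.1\gamma$. Then $\|y(x)-y\|_{J(y)}\le5.4\gamma$ by (\ref{eq:sc2}). By (\ref{eq:sc1}) and (\ref{eq:est}), each $\hat J_i$ lies between $e^{-13\gamma}J_i(y(x))$ and $e^{13\gamma}J_i(y(x))$. Now (\ref{eq:stable}) yields
\begin{equation}
e^{-26N\gamma}\,p(x)\le\hat p(x)\le e^{26N\gamma}\,p(x). \label{eq:phat}
\end{equation}

It remains to count the steps. Let $b_i$ be the centroid of $K_i$, and for $0<\sigma<1$ put
\[
K_\sigma=(1-\sigma)K+\sigma\sum_ib_i\subset K,\qquad\mbox{so that}\qquad P(X\in K_\sigma)\ge1-N\sigma.
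\]
Write $x\in K_\sigma$ as $\sum_i((1-\sigma)x_i+\sigma b_i)$ with $x_i\in K_i$. Restrict the integral defining $\phi_i$ to $(1-\sigma)x_i+\sigma K_i\subset K_i$ and apply Jensen's inequality. This gives
\[
\phi_i(y)\ge N\log\sigma+y^T\big((1-\sigma)x_i+\sigma b_i\big).
\]
Thus $\psi\ge-sN\log(1/\sigma)$ everywhere, while $\psi(0)=0$. By (\ref{eq:descent}), for $x\in K_\sigma$ the number of steps is at most
\begin{equation}
\frac{sN\log(1/\sigma)}{2\gamma^2}. \label{eq:steps}
\end{equation}
At $y=0$ the eigenvalues of each $J_i$ lie between a constant multiple of $r^2/N^2$ and $R^2$. By (\ref{eq:sc1}), a step changes them by a factor of at most $e^{3\gamma}$. The logarithms of all these eigenvalues, and hence $\log(2+R|y|)$, stay polynomially bounded. Part 3 of Theorem \ref{thm:tools} therefore supplies all samples in polynomial time.

\step{4}{Rescaling the bodies}

The mean in (\ref{eq:mean}) may be exponentially small. If each $K_i$ is replaced by $e^{\theta_i}K_i$, it becomes $c_{\m}e^{-F(\theta)}$, where
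\[
F(\theta)=\log\vol\Big(\sum_ie^{\theta_i}K_i\Big)-\m^T\theta.
\]
Gurvits \cite{Gur} proved that for any $N$ convex bodies $L_1,\dots,L_N\subset\R^N$, the coefficient of $z_1\cdots z_N$ in $\vol(\sum_lz_lL_l)$ is at least
\[
\frac{N!}{N^N}\ \inf_{z>0}\frac{\vol(\sum_lz_lL_l)}{z_1\cdots z_N}.
\]
Apply this to the list in which $K_i$ appears $m_i$ times. The coefficient is $c_{\m}\prod_im_i!$. By the inequality of arithmetic and geometric means, the infimum is $e^{\inf F}\prod_im_i^{m_i}$. Using $N!\ge(N/e)^N$ and $m!\le e\sqrt m\,(m/e)^m\le(m+1)^{3/2}(m/e)^m$, we get
\begin{equation}
c_{\m}\,e^{-\inf F}\ge\frac{N!}{N^N}\prod_i\frac{m_i^{m_i}}{m_i!}\ge Q^{-3/2}. \label{eq:cap}
\end{equation}

A point $\theta$ with $F(\theta)\le\inf F+1$ is easy to find. The function $F$ is unchanged when a constant is added to all $\theta_i$. If $\max_i\theta_i=0$, then $F(\theta)\ge\log(\kappa_Nr^N)+\sum_i|\theta_i|$, whereas $F(0)\le\log(\kappa_N(sR)^N)$. So the infimum is attained in $[-\Lambda,0]^s$ with $\Lambda=N\log(2sR/r)$.

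By (\ref{eq:mink}), $F$ is the logarithm of a positive combination of exponentials. It is convex, with $|\nabla F|\le2N$ and $\nabla^2F\preceq N^2I$. Difference quotients of volume estimates thus give $\nabla F$ within $1/(2\Lambda\sqrt s)$ in polynomial time. Projected gradient descent on the box, with these gradients and with averaging of the iterates, reaches the required accuracy in $O(sN^2\Lambda^2)$ steps.

\medskip
Together, the four steps give the following theorem.

\begin{theorem}(Mixed volumes)
Let $K_1,\dots,K_s\subset RB$, $R\ge1$, be nonempty compact convex sets in $\R^N$ given by projection oracles. Let $m_1+\dots+m_s=N$ with $m_i\ge1$, let $Q=\prod_i(m_i+1)$, and let $\epsilon,\eta,\delta\in(0,1)$. There is a randomized algorithm whose output $\hat c$ satisfies
\[
|\hat c-c_{\m}|\le\epsilon\,c_{\m}+\eta
\]
with probability at least $1-\delta$. Its running time is polynomial in $N$, $Q$, $1/\epsilon$, $\log R$, $\log(1/\eta)$, and $\log(1/\delta)$. For well presented bodies the same holds with $\eta=0$, and with $\log(R/r)$ in place of $\log(1/\eta)$.
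\label{thm:mixed}
\end{theorem}
\begin{proof}
Suppose first that the bodies are well presented. Rescale them as in step 4. This multiplies $c_{\m}$ by a known number and keeps $\log(R/r)$ polynomial. By (\ref{eq:cap}), the mean $\mu=Ep(X)$ is now at least $e^{-1}Q^{-3/2}$.

Since $0\le p\le1$, the variance of $p(X)$ is at most $\mu$. Hence the average over $L=O(Q^{3/2}/\epsilon^2)$ independent uniform points of $K$ is within a factor $1\pm\epsilon/10$ of $\mu$ with probability $0.99$. Take $\sigma=1/(100NL)$, so that all $L$ points lie in $K_\sigma$ with probability $0.99$. Take $\gamma=\epsilon/(200N)$. Output the average of the values $\hat p$, multiplied by an estimate of $\vol(K)$ with relative error $\epsilon/10$. By (\ref{eq:mean}) and (\ref{eq:phat}), the relative error of the output is at most $\epsilon$ when no subroutine fails.

By (\ref{eq:steps}), the number of subroutine calls has a polynomial bound known in advance, and we abort if it is exceeded. Give each estimate a suitable inverse polynomial failure probability, and then each sample a suitable inverse polynomial total variation error. The whole run succeeds with probability at least $3/4$. The median of $O(\log(2/\delta))$ runs succeeds with probability at least $1-\delta$.

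In general, apply this to the bodies $K_i+\rho B$, which the projection oracles make well presented. By (\ref{eq:lip}), a $\rho$ with polynomial $\log(1/\rho)$ changes $c_{\m}$ by at most $\eta/2$.
\end{proof}

Since $Q\le(N+1)^s$, the time is polynomial for every fixed $s$. The pair $(K,B)$ gives all Euclidean intrinsic volumes of $K$. Since $Q\le(N+1)2^{N-m_1}$, the time is also polynomial for any $s$ when $m_1\ge N-O(\log N)$, which includes the range of \cite{DGH}. For $N$ distinct bodies the bound is $2^{O(N)}$ times a polynomial.

\subsection{Determining $v_j$, $P_{err}$, and $P_{cor}$}

We can now return to the question raised in \cite{St16}.

\begin{theorem}(Intrinsic volumes and recovery probabilities)
Let $C\subset\R^N$ be any closed convex cone given by a projection oracle, and let $\epsilon,\eta,\delta\in(0,1)$. In time polynomial in $N$, $1/\epsilon$, $\log(1/\eta)$, and $\log(1/\delta)$, one can compute numbers $\hat v_j$ such that, with probability at least $1-\delta$,
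\[
|\hat v_j-v_j|\le\epsilon\,v_j+\eta\qquad\mbox{for all }0\le j\le N.
\]
If $C$ is the closed descent cone of (\ref{eq:prog}) and is not a subspace, the same guarantee is achieved for both $P_{err}$ and $P_{cor}$, simultaneously for all $M$. If $C$ and $C^\circ$ are $r$-solid, all of this holds with $\eta=0$, and with $\log(1/r)$ in place of $\log(1/\eta)$.
\label{thm:cone}
\end{theorem}
\begin{proof}
We have $\Pi_{C^\circ}=I-\Pi_C$. The projection onto the intersection of a cone with $B$ is the projection onto the cone followed by the projection onto $B$. So Theorem \ref{thm:mixed} applies to $C\cap B$ and $C^\circ\cap B$, with $Q\le(N+1)^2$, and (\ref{eq:conemixed}) gives the $v_j$. Both sums in (\ref{eq:crofton}) have nonnegative terms, so they preserve relative errors. For the last claim, run the algorithm with parameters $\epsilon/4$ and $\epsilon r^N/4$, replace the outputs below $r^N/2$ by zero, and use Lemma \ref{lem:solid}(a).
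\end{proof}

One cannot expect a running time polynomial in $\log(1/\epsilon)$. Given a nontrivial partial order $\prec$ on $N$ points, take $\tilde x=0$, $f(x)=\max(0,\max_{i\prec j}(x_i-x_j))$, and $M=N-1$. Then $N!\,P_{err}/2$ is the number of linear extensions of the order, which is \#P-hard to compute \cite{BW}.

\subsection{Block-sparse solutions}
\label{sec:block}

Consider (\ref{eq:l2l1}) with $1\le k<n$. Let $S$ index the nonzero blocks of $\tilde x$. Put $u_i=\tilde x_i/|\tilde x_i|$ for $i\in S$ and $u_i=0$ otherwise. Then
\[
C=\Big\{w:\ u^Tw+\sum_{i\notin S}|w_i|\le0\Big\},\qquad
C^\circ=\{w:\ \mbox{for some }\lambda\ge0,\ w_i=\lambda u_i\mbox{ on }S,\ |w_i|\le\lambda\mbox{ off }S\}.
\]
Balls centered at $-u/(2\sqrt k)$ and $u/(2\sqrt k)$ show that both cones are $r$-solid with $r=1/(4\sqrt n)$. As in \cite{St09,St16}, projecting a vector $g$ amounts to finding the minimizer $\lambda=\lambda(g)\ge0$ of
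\[
\sum_{i\in S}|g_i-\lambda u_i|^2+\sum_{i\notin S}\max(|g_i|-\lambda,0)^2,
\]
which is done by sorting. So Theorem \ref{thm:cone} applies with $\eta=0$.

When an additive error suffices, the derivative $\Pi_C'$ can take the place of the covariance matrices, and the method becomes very simple. What follows is a form of the curvature formula of Takemura and Kuriki \cite{TK}. For almost every $x$ the matrix $\Pi_C'(x)$ is symmetric with spectrum in $[0,1]$. Write
\[
\det\big(I+(t-1)\Pi_C'(x)\big)=\sum_jq_j(x)t^j.
\]
For $t>0$ the map $t\Pi_C+\Pi_{C^\circ}$ is bi-Lipschitz, with inverse $t^{-1}\Pi_C+\Pi_{C^\circ}$. It carries the set (\ref{eq:box}) onto the same set with $tz_1$ in place of $z_1$. By the area formula and (\ref{eq:conemixed}), the integral of $q_j$ over (\ref{eq:box}) equals $v_j\kappa_j\kappa_{N-j}z_1^jz_2^{N-j}$. Hence the image of $q_j(x)dx$ under $x\mapsto(|\Pi_Cx|,|\Pi_{C^\circ}x|)$ is $v_j$ times the image of Lebesgue measure on $\R^j\times\R^{N-j}$ under the two norms. Integrating the normal density gives
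\begin{equation}
v_j=E\,q_j(g). \label{eq:qj}
\end{equation}

For the cone above, $\lambda(g)=0$ means $g\in C$, and then $\Pi_C'(g)=I$ almost surely. Otherwise let $T=\{i\notin S:|g_i|>\lambda\}$. Let $b$ have blocks $u_i$ on $S$, $g_i/|g_i|$ on $T$, and $0$ elsewhere. Then $\lambda=b^Tg/|b|^2$, and $\Pi_Cg$ has blocks $g_i-\lambda b_i$ on $S\cup T$ and $0$ elsewhere. Differentiation gives $\Pi_C'(g)=H-bb^T/|b|^2$, where $H$ is block diagonal with blocks
\[
I\ \mbox{ on }S,\qquad I-\fr{\lambda}{|g_i|}(I-b_ib_i^T)\ \mbox{ on }T,\qquad 0\ \mbox{ elsewhere}.
\]
Since $Hb=b$, the nonzero eigenvalues of $\Pi'_C(g)$ are $1$, with multiplicity $kd+|T|-1$, and $1-\lambda/|g_i|$, with multiplicity $d-1$ for each $i\in T$.

\begin{theorem}(Block-sparse $\tilde x$)
For (\ref{eq:l2l1}) with $1\le k<n$, both $P_{err}$ and $P_{cor}$ can be computed within a factor $1\pm\epsilon$, with probability $1-\delta$, in time polynomial in $n$, $d$, $1/\epsilon$, and $\log(1/\delta)$. Further, let $g$ be standard normal. Set $Z=N$ if $\lambda(g)=0$, and otherwise
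\[
Z=kd-1+\sum_{i\in T}\Big(1+\mathrm{Bin}\Big(d-1,\,1-\frac{\lambda(g)}{|g_i|}\Big)\Big),
\]
where the binomial variables are independent given $g$. Then $v_j=P(Z=j)$ for all $j$, and $P_{err}=2P(Z-M\in\{1,3,5,\dots\})$.
\end{theorem}
\begin{proof}
The first claim is Theorem \ref{thm:cone}. The eigenvalues found above show that $q_j(g)=P(Z=j\,|\,g)$. Now use (\ref{eq:qj}) and (\ref{eq:crofton}).
\end{proof}

\section{Large deviations}
\label{sec:ldp}

Away from the phase transition one of $P_{err}$ and $P_{cor}$ is exponentially small \cite{ALMT,St16}, and direct simulation does not produce the rare event. We now produce it, with the correct conditional law. The approach is the passage from counting to sampling of \cite{JVV}. Here each step has a continuum of choices, and Lemma \ref{lem:solid}(b) is what keeps the cost polynomial.

\subsection{Upper tail}

Let $C$ be an $r$-solid cone with known span, and assume it is not a subspace. We want to sample $A$ conditioned on $C\cap\ker A\ne\{0\}$. The components of the rows orthogonal to $\spn C$ are independent of this event. We may therefore assume that $C$ spans $\R^N$. The event has positive probability exactly when $M<N$.

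\step{1}{Sampling with exact probabilities}

For a list $a$ of $i$ rows put $C_a=C\cap\ker a$, and define
\[
W(a)=h_{M-i}(C_a)\quad(i\le M),\qquad U(a)=h_{M-i-1}(C_a)\quad(i<M).
\]
Thus $W(a)$ is the probability of the event given that the first $i$ rows are $a$. For every further row $b$ we have $C_{(a,b)}\subset C_a$, and so $W(a,b)\le U(a)$.

Start with the empty list. Given $a$, draw a standard normal row $b$ and accept it with probability $W(a,b)/U(a)$, repeating until a row is accepted. The accepted row has density $W(a,b)/W(a)$ with respect to the normal law, which is the required conditional density. After $M$ stages we have an exact sample.

Given $a$, the expected number of proposals is $U(a)/W(a)$. The list $a$ has density $W(a)/h_M(C)$ with respect to the normal law, and under the normal law $U(a)$ has mean $h_{M-1}(C)$. By Lemma \ref{lem:solid}(b), the expected total number of proposals is at most
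\begin{equation}
M\,\frac{h_{M-1}(C)}{h_M(C)}\le L_0=M\Big(1+\frac Nr\Big). \label{eq:trials}
\end{equation}

\step{2}{Computing $W$ and $U$}

Theorem \ref{thm:cone} needs an oracle for $C_a$, which is a problem if $\ker a$ barely meets $C$. For $0<\rho\le r/2$ consider the closed convex cone
\[
C^\rho=\{x:\ x+\rho|x|B\subset C\},
\]
and call $a$ \emph{thick} if $C^\rho\cap\ker a\ne\{0\}$. Every initial part of a thick list is thick.

Let $x_0+rB\subset C\cap B$. If $x\in C\cap B$, then $x+(2\rho/r)x_0\in C^\rho$. So $C^\rho\cap B$ is within Hausdorff distance $2\rho/r$ of $C\cap B$. The same is true of the polar cones, because every $y\in(C^\rho)^\circ\cap B$ satisfies
\[
\dist(y,C^\circ)=\max_{x\in C\cap B}x^Ty\le2\rho/r.
\]
The exact sample fails to be thick with probability $1-h_M(C^\rho)/h_M(C)$. By (\ref{eq:crofton}), (\ref{eq:lip}), (\ref{eq:conemixed}), and $h_M(C)\ge r^N$, this is at most $\delta$ for some $\rho$ with $\log(1/\rho)$ polynomial in $N$, $\log(1/r)$, and $\log(1/\delta)$. Fix such a $\rho$, and set $\rho'=\rho/(2\sqrt N)$.

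Given $a$, use the ellipsoid method \cite{GLS} to minimize, within $\rho'/2$, the convex function
\[
x\mapsto\max_{1\le l\le N}\ \max_{\pm}\ \dist(x\pm\rho e_l,C)\qquad\mbox{over }B\cap\ker a.
\]
Say that $a$ \emph{passes} if a point $x$ with value at most $\rho'$ is found. Thick lists pass, since for them the minimum is zero.

If $a$ passes, then $x+2\rho'B\subset\conv(x\pm\rho e_l)\subset C+\rho'B$, and hence $x+\rho'B\subset C$. This gives an explicit inner ball for $C_a\cap B$ in the space $\ker a$. It also gives approximate membership: if $w\in\ker a$ and $\dist(w,C)\le\tau$, then $w+(\tau/\rho')x\in C_a$. So $C_a\cap B$ is well presented, and Theorem \ref{thm:tools} provides the projection onto $C_a$. The cone $C_a$ is not a subspace, since $-x\notin C$. By Lemma \ref{lem:solid}(b), applied in $\ker a$, the numbers $W(a)$ and $U(a)$ are at least $(\rho'/2)^N$. Theorem \ref{thm:cone} and (\ref{eq:crofton}) therefore compute them with relative error $\epsilon$ in polynomial time.

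The algorithm is the one of step 1, with three changes. It uses these estimates, it rejects every proposal that does not pass, and it aborts after $L_0/\delta$ proposals. Give each estimate relative error and failure probability at most $\delta^2/L_0$. Couple the algorithm with the exact sampler by using the same proposals and the same uniform variables for acceptance. The two agree unless one of the following happens:
\begin{itemize}
\item the exact sampler makes more than $L_0/\delta$ proposals;
\item its output is not thick;
\item an estimate fails;
\item a uniform variable falls between the two acceptance probabilities of a proposal that passes.
\end{itemize}
By (\ref{eq:trials}) and our choice of parameters, each of these has probability $O(\delta)$.

\subsection{Lower tail}

Success is reduced to the previous case by polarity. Let $E$ be the row space of $A$, and suppose that $C\cap\ker A=\{0\}$. Choose $x\in C$ with $-x\notin C$. The orthogonal projection of $C$ onto $E$ is not all of $E$, since otherwise some $x'\in C$ would satisfy $0\ne x+x'\in\ker A$. The projection therefore lies in a half-space of $E$, which means that $C^\circ\cap E\ne\{0\}$.

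The latter event has probability $h_{N-M}(C^\circ)$, which equals $P_{cor}$ by Theorem \ref{thm:known}. So it coincides with success up to a null event. Conditioned on success, $E$ thus has the law of the kernel of an $(N-M)\times N$ normal matrix conditioned to meet $C^\circ\setminus\{0\}$. The previous subsection samples this kernel.

To obtain $A$ from $E$, recall that $A=(AA^T)^{1/2}O$, where $O$ has uniformly distributed orthonormal rows and is independent of $AA^T$. Draw a uniform orthonormal basis of $E$ for the rows of $O$, and draw the Wishart matrix $AA^T$ independently.

\begin{theorem}(Rare failures and rare successes)
Suppose that the closed descent cone $C$ of (\ref{eq:prog}) is not a subspace and is given by a projection oracle, and that $C$ and $C^\circ$ are $r$-solid with known spans. Let $\mathcal E$ be either the event that (\ref{eq:prog}) fails or the event that it succeeds, and assume $P(\mathcal E)>0$. Then one can sample the law of $A$ conditioned on $\mathcal E$, within total variation distance $\delta$, in time polynomial in $N$, $1/r$, and $1/\delta$. For (\ref{eq:l2l1}) with $1\le k<n$, the time is polynomial in $n$, $d$, and $1/\delta$.
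\label{thm:sample}
\end{theorem}
\begin{proof}
Combine the two subsections above, with $\delta$ divided by an absolute constant. For (\ref{eq:l2l1}) take $r=1/(4\sqrt n)$, as in Section \ref{sec:block}.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We considered the finite dimensional problem raised in \cite{St16}: to turn the Steiner and Crofton formulas into a reliable way of computing the probability of recovery. For general pairs of bodies, approximate values of the volume polynomial do not determine its coefficients. Approximate covariance matrices of exponential tilts do, and they can be obtained by sampling. This gives a polynomial-time algorithm with a relative error guarantee for every convex program whose descent cone is accessible through an oracle, in the transition zone and in both tails. The same algorithm yields the Euclidean intrinsic volumes of a convex body, and a way to generate the rare matrices themselves.

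We have not optimized the exponents, and the general algorithm as described has high degree. The explicit formula of Section \ref{sec:block} is the practical choice when an additive error is enough. Our results do not give polynomial time for the mixed volume of $N$ distinct bodies. We also leave open whether $1/r$ can be replaced by $\log(1/r)$ in Theorem \ref{thm:sample}.

\end{document}
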